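# Universality and NP-Hardness in Rational Approximation With Derivative Constraints

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper shows that the known characterization theory of constrained Chebyshev approximation breaks down when a sign constraint is placed on a derivative of a rational function.

Warth [1] proved that the local Kolmogoroff condition is necessary for a best approximation at regular points. It is also sufficient if the family has what he calls property S. His applications include polynomials with constraints on their derivatives (see also [2, 3]) and rational functions with constraints on their values (see also [4]). In both cases, the admissible functions that interpolate given data, or lie within a given distance of a given function, are described by convex conditions on the coefficients. In particular they form a connected set.

We study the combination of these two examples. Fix an integer $k\ge1$, let $P_n$ denote the real polynomials of degree at most $n$, and put

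$$R_n=\{p/q:\ p,q\in P_n,\ q\text{ has no zero in }[0,1]\},\qquad V_n=\{r\in R_n:\ r^{(k)}\ge0\text{ on }[0,1]\}.$$

These sets carry the uniform norm $\|\cdot\|$ of $C[0,1]$. For $k=1$ and $k=2$ we obtain the monotone and the convex rational functions. For every fixed $k$ we prove the following.

* **Universality (Theorem 6).** Every finite simplicial complex is homotopy equivalent to $\{r\in V_n:\|f-r\|<1\}$ for some $n$ and some piecewise linear $f$. It is also homotopy equivalent to the set of interpolants from $V_n$ to suitable data.
* **Hardness (Theorem 7).** If $n$ is part of the input and the data are rational numbers in binary, it is NP-hard to decide whether an interpolant from $V_n$ exists. It is coNP-hard to decide whether a given $r_0\in V_n$ is a best approximation. This holds even if $r_0$ is regular, satisfies the local Kolmogoroff condition, and is a strict local best approximation.

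Thus, unless NP = coNP, no criterion with short, efficiently checkable certificates can replace the local Kolmogoroff condition in all degrees. Both theorems extend to any fixed system of sign constraints that involves at least one derivative (Theorem 9).

The closest result known to us is due to Ghane and Hassibi [5], who proved that complex rational approximation on the unit circle is NP-hard. There the unconstrained problem is already nonconvex, whereas on a real interval all the difficulty must come from the constraint. Shape-constrained polynomial regression is NP-hard when the number of variables is part of the input [6], but in one variable it is a convex problem. Theorem 6 is a universality theorem in the sense of Mnëv [7]. The reduction of polynomial conditions to elementary ones in Section 5 is the usual first step of such theorems.

The main new step is Theorem 3. Interpolation conditions reduce $R_n$ to a family whose parameter is a polynomial $a$. Four poles near a point $z$ then turn the constraint $r^{(k)}\ge0$ near $z$ into a prescribed Riccati inequality between $a(z)$ and $a'(z)$, up to a small error. Section 4 builds quadratic systems from such inequalities.

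## 2. TWO LEMMAS ON RATIONAL FUNCTIONS

We write $D$ for the $k$th derivative divided by $k!$, and $|\cdot|$ for the maximum norm of a vector or of the coefficients of a polynomial.

Each construction starts from a list of rational numbers. Let $\ell$ be its binary length, with dimensions counted in unary. A positive number is *moderate* if it is at most $2^{\operatorname{poly}(\ell)}$, where the polynomial depends only on $k$. All constants below, including those in $O(\cdot)$, are moderate and independent of the small parameter in use. Indeed, they arise in a bounded number of steps of three kinds:

* forming sums or products of polynomially many moderate terms;
* applying Cauchy's estimate;
* inverting rational numbers or matrices of polynomial length.

Auxiliary points and constants are chosen rational and of polynomial length. "Sufficiently small" parameters can therefore be taken of the form $2^{-\operatorname{poly}(\ell)}$. This bookkeeping is needed only for the hardness results.

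Let $r_0=p_0/q_0\in R_n$ have $n$ simple poles $\zeta$, with residues $r_\zeta\neq0$. For $h=H/q_0^2$ with $H\in P_{2n}$, let $h_\zeta$ be the coefficient of $(x-\zeta)^{-2}$ in $h$. Define the real rational function

$$\Lambda h(x)=\sum_\zeta\frac{h_\zeta}{r_\zeta\,(x-\zeta)} .$$

**LEMMA 1.** (a) *If $1-\Lambda h$ has no zero in $[0,1]$, then $r_0+h/(1-\Lambda h)\in R_n$.*

(b) *If $r=p/q\in R_n$ and $H=pq_0-p_0q$, then there is a real number $e$ with $q/q_0=e-\Lambda h$, and $h=(r-r_0)(e-\Lambda h)$.*

*Proof.* We have $h_\zeta/r_\zeta=H(\zeta)/(p_0(\zeta)q_0'(\zeta))$. Hence, for $q\in P_n$, the function $q/q_0+\Lambda h$ is constant if and only if $H+p_0q$ vanishes at every $\zeta$. This proves (b). For (a), put $q=q_0(1-\Lambda h)$. Then $p=(H+p_0q)/q_0$ belongs to $P_n$, and $p/q=r_0+h/(1-\Lambda h)$. ∎

Next we define the local model. Let $10^{-7}\le c\le10^{-2}$ and

$$Q(t)=(1+t^2)(1+t^2/100),\qquad W(t)=t^{k-1}/Q(t)^2 .$$

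Let $G=G_c$ and $G^*$ be obtained from

$$-\frac{(1-c)\,t^k}{1+t^2}-\frac{c\,t^k}{1+t^2/100}\qquad\text{and}\qquad\frac{t^{k+1}}{1+t^2}$$

by removing their polynomial parts, which have degree less than $k$. Let $L$ be the sum of the principal parts of $W/G$ at the four zeros of $Q$. Finally put

$$\kappa=\binom{k+2}{2}(1-0.99c),\qquad \chi=2.02\,(k+1),\qquad \hat\alpha(c)=L'(0)-\frac{\chi^2}{4\kappa}.$$

**LEMMA 2.** (a) *For real $t$ we have $|DG(t)|\le100/(100+t^2)$ and $|DG^*(t)|\le1$.*

(b) *As $t\to0$,*

$$DG=-1+\kappa t^2+O(t^4),\qquad DG^*=(k+1)t+O(t^3),\qquad DW=-\chi t+O(t^3).$$

*Moreover, $D(tW)(0)=1$ and $D(WL)(0)=L'(0)$.*

(c) *The range of $\hat\alpha$ contains $[-\frac14,\frac14]$.*

*Proof.* The power series shows that $D[t^k/(1-\lambda t)]=(1-\lambda t)^{-k-1}$. Thus, for real $t$,

$$DG=-(1-c)\operatorname{Re}(1-it)^{-k-1}-c\operatorname{Re}(1-it/10)^{-k-1},\qquad DG^*=\operatorname{Im}(1-it)^{-k-1}.$$

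Also $W=t^{k-1}-2.02\,t^{k+1}+\cdots$. Since $-1/t=\lambda t$ at the zeros of $1+\lambda t^2$, we find

$$L(t)=\frac1{0.99^2}\left(\frac{t}{(1-c)(1+t^2)}+\frac{10^{-6}\,t}{c\,(1+t^2/100)}\right).$$

These formulas give (a) and (b), and

$$\hat\alpha(c)=\frac1{0.99^2}\left(\frac1{1-c}+\frac{10^{-6}}c\right)-\frac{2(k+1)}{k+2}\cdot\frac{1.01^2}{1-0.99c}.$$

Hence $\hat\alpha(10^{-2})<1.04-\frac43<-\frac14$ and $\hat\alpha(10^{-7})>11-3$. ∎

## 3. THE REALIZATION OF RICCATI INEQUALITIES

Let $0<z_1<\dots<z_J<1$, and let

$$F_j(a)=\gamma_j+\beta_j\,a(z_j)+\sigma_j\,a'(z_j)+\alpha_j\,a(z_j)^2\qquad(a\in P_{d-1},\ 1\le j\le J),$$

where all data are rational and $\sigma_j\ne0$. For $\xi=(\xi_1,\dots,\xi_M)$ put $\Delta_\xi(x)=\prod_i(x-\xi_i)$.

**THEOREM 3.** *Let rational numbers $\delta\in(0,1)$ and $B_0\ge1$ be given. In polynomial time one can compute an integer $n$, a number $B_1\ge B_0$, a function $r_0\in R_n$ with rational coefficients and a pole at $2$, and disjoint nondegenerate closed intervals $I_1,\dots,I_M\subset(0,1)$ lying within $\delta$ of $\{z_1,\dots,z_J\}$, such that the following holds.*

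*For $\xi\in X=\prod_i I_i$ and $|a|\le B_1$ there are functions $r_{\xi,a}\in R_n$ and numbers $\tilde F_j(\xi,a)$, continuous in $(\xi,a)$, with these properties.*

(i) *On $[0,1]$, $r_{\xi,a}-r_0$ is the product of $a\Delta_\xi$ and a positive function. The map $a\mapsto r_{\xi,a}$ is injective, and $\|r_{\xi,a}\|$ and $\|r_{\xi,a}'\|$ have a moderate bound. For rational $\xi$ and $a$, $r_{\xi,a}$ is computable in polynomial time.*

(ii) *$\tilde F_j(\xi,\cdot)-F_j$ vanishes at $0$ and has Lipschitz constant at most $\delta$.*

(iii) *If $r\in V_n$ and $r(\xi_i)=r_0(\xi_i)$ for all $i$, then $r=r_{\xi,a}$, where $|a|\le B_1$ and $\tilde F_j(\xi,a)\ge0$ for all $j$.*

(iv) *If $|a|\le B_0$ and $\tilde F_j(\xi,a)\ge0$ for all $j$, then $r_{\xi,a}\in V_n$.*

*Proof.* Dividing $F_j$ by $|\sigma_j|$ and decreasing $\delta$, we may assume $\sigma_j=\pm1$. We shall fix constants $\eta,\Gamma,B_1$ in this order, and then a sufficiently small $\varepsilon>0$. All estimates are uniform in $\xi$ and in the parameter $c$ of Lemma 2.

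*Step 1. The data.* Let $N=J+d$. Choose further distinct points $z_{J+1},\dots,z_N\in(0,1)$ within $\delta/2$ of $z_1$, and call them *guards*. Put $\nu_j=k-1$ for $j\le J$ and $\nu_j=k+1$ for $j>J$. Let

$$s(x)=\sum_{l=2}^{kN+1}\frac1{l-x},\qquad q_*(x)=\prod_{l=2}^{kN+1}(l-x),\qquad n=(k+4)N,\qquad M=2n+1-d .$$

Then $Ds\ge2^{-k-1}$ on $[0,1]$. Put $S_j=Ds(z_j)$ and

$$\omega_j(x)=\frac{\eta\,\Pi(x)}{S_j\,q_*(x)^2}\prod_{l\ne j}10^4(x-z_l)^{\nu_l-8},\qquad \Omega_j=|\omega_j(z_j)|\qquad(1\le j\le N).$$

Here $\eta>0$, and $\Pi$ is monic of degree $M-\sum\nu_j\ge J$. Its zeros lie in $(0,1)\setminus\{z_1,\dots,z_N\}$, within $\delta/2$ of $\{z_1,\dots,z_J\}$.

We choose these zeros so that $\omega_j(z_j)$ has sign $\sigma_j$ for $j\le J$. For $j=J,\dots,1$ in turn, place one zero just to the right of $z_j$ if the sign must be changed. Place all remaining zeros just to the left of $z_1$. Then take $\eta$ so large that $\Omega_j\ge4|\alpha_j|$ for $j\le J$.

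For $j\le J$ define $b_j$, and find a rational $c_j$ by Lemma 2(c) and bisection, so that

$$\sigma_j\left(\frac{\omega_j'(z_j)}{\omega_j(z_j)}-\chi b_j\right)=\beta_j,\qquad|\Omega_j\hat\alpha(c_j)-\alpha_j|\le\varepsilon. \tag{1}$$

Put $\lambda_j=\varepsilon^2\Omega_j\gamma_j$. For a guard put $b_j=0$, $c_j=10^{-2}$ and $\lambda_j=\Gamma\varepsilon^6$. Write $G_j=G_{c_j}$.

*Step 2. The function $r_0$.* Let

$$r_0(x)=s(x)+\varepsilon^k\sum_{j=1}^N(\theta_jG_j+\theta_j^*G^*)\Big(\frac{x-z_j}\varepsilon\Big),\qquad \Phi_j^0(t)=\frac{(Dr_0)(z_j+\varepsilon t)}{S_j}.$$

We determine the $2N$ coefficients by the linear equations

$$\Phi_j^0(\varepsilon b_j)=\lambda_j,\qquad(\Phi_j^0)'(\varepsilon b_j)=0. \tag{2}$$

The functions $DG_l$ and $DG^*$ are $O(t^{-2})$ at infinity. By Lemma 2(b), these equations, multiplied by $S_j$, differ from $S_j-\theta_j=0$ and $(k+1)\theta_j^*=0$ by $O(\varepsilon)$ in every coefficient. So they have a unique solution. It is rational, and $\theta_j=S_j+O(\varepsilon)$, $\theta_j^*=O(\varepsilon)$.

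It follows that $r_0$ has $n$ simple poles, and its denominator is

$$q_0(x)=q_*(x)\prod_{j=1}^N\varepsilon^4Q\Big(\frac{x-z_j}{\varepsilon}\Big).$$

If $Q(\tau)=0$, the residue of $r_0$ at $z_j+\varepsilon\tau$ is

$$\varepsilon^{k+1}S_j\operatorname{Res}(G_j,\tau)\,(1+O(\varepsilon)). \tag{3}$$

Moreover $\Phi_j^0=1+DG_j+O(\varepsilon)$ on the complex disc $|t|\le\frac12$. Since $\kappa>2$, there is a $t_0\in(0,\frac18)$, depending only on $k$, such that $(\Phi_j^0)''\ge3$ on $[-t_0,t_0]$.

*Step 3. The family.* Form a list of $M$ reference nodes, consisting of

* the zeros of $\Pi$;
* each $z_j$ with $j\le J$, repeated $k-1$ times;
* for each guard, the points $z_j+\varepsilon^4l$ with $l=0,2,3,\dots,k+1$.

Choose disjoint nondegenerate closed intervals $I_i$ with rational endpoints, the $i$th lying within $\varepsilon^9$ of the $i$th reference node. Define

$$h=\frac{\eta\,\varepsilon^{10}\Delta_\xi\,a}{q_0^2},\qquad r_{\xi,a}=r_0+\frac h{1-\Lambda h},\qquad\Phi_j(t,a)=\frac{(Dr_{\xi,a})(z_j+\varepsilon t)}{S_j}. \tag{4}$$

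Note that $\Delta_\xi a\in P_{2n}$.

Let $T_j(t)$ be the product of the factors $t-(\xi_i-z_j)/\varepsilon$ over the $\nu_j$ nodes of the second or third kind that belong to $z_j$. Then

$$h(z_j+\varepsilon t)=S_j\,\varepsilon^{\nu_j+2}\,\frac{T_j(t)}{Q(t)^2}\,(\tilde\omega_ja)(z_j+\varepsilon t). \tag{5}$$

Here $\tilde\omega_j$ is analytic and equal to $\omega_j+O(\varepsilon)$ on a disc about $z_j$ whose radius is independent of $\varepsilon$.

By (3) and (5), $h_\zeta/r_\zeta=O(\varepsilon^2|a|)$ at the nonreal poles. At the real poles this follows directly from (4). Therefore, for all $a$, including complex $a$,

$$\Lambda h=O(\varepsilon|a|)\quad\text{at distance at least }\varepsilon/2\text{ from the poles of }r_0. \tag{6}$$

For bounded real $a$, Lemma 1(a) now gives $r_{\xi,a}\in R_n$.

If $a_1$ and $a_2$, with corresponding $h_1$ and $h_2$, give the same function, then

$$a_1-a_2=a_1\Lambda(h_2-h_1)+(a_1-a_2)\Lambda h_1=O(\varepsilon|a_1-a_2|)\quad\text{on }[0,1].$$

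Hence $a_1=a_2$. The other assertions of (i) follow from (4) and (6) once $\varepsilon$ is fixed.

*Step 4. The guards.* Let $j>J$ and $|a|\le B_0$. By (5) and (6),

$$\frac{(r_{\xi,a}-r_0)(z_j+\varepsilon t)}{S_j\varepsilon^k}=\varepsilon^3T_j(t)A(t),$$

where $A$ is analytic on $|t|\le\frac12$ and, for small $\varepsilon$, bounded independently of $\Gamma$. The $k+1$ zeros of $T_j$ are $O(\varepsilon^3)$, so its derivatives of order at most $k$ are $O(|t|+\varepsilon^3)$. With (2) we obtain

$$\Phi_j(t,a)\ge\Gamma\varepsilon^6+t^2-C_0\varepsilon^3(|t|+\varepsilon^3)\qquad(-t_0\le t\le t_0),$$

where $C_0>0$ is independent of $\Gamma$. Fix $\Gamma=C_0+C_0^2$. Then

$$\Phi_j(t,a)>0\qquad(j>J,\ -t_0\le t\le t_0,\ |a|\le B_0). \tag{7}$$

We now show that the guards force every interpolant from $V_n$ into our family. Let $r=p/q\in V_n$ agree with $r_0$ at all $\xi_i$. Then $\Delta_\xi$ divides $pq_0-p_0q$. So the function $h$ of Lemma 1(b) has the form (4) for some $a\in P_{d-1}$, whose size is not yet known.

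Fix a guard $z_j$. Let $y_0<y_2<\dots<y_{k+1}$ be its nodes, and let $y_1=z_j+\varepsilon^4$. Consider the divided differences on $y_0,\dots,y_k$ and on $y_1,\dots,y_{k+1}$. Those of $r$ are nonnegative, and those of $r_0$ are $O(\varepsilon^6)$ by (2). Those of $r-r_0$ equal $(r-r_0)(y_1)$ divided by two numbers of opposite signs and of order $\varepsilon^{4k}$. Consequently

$$(r-r_0)(y_1)=O(\varepsilon^{4k+6}).$$

On the other hand $|T_j(\varepsilon^3)|\ge\frac12\varepsilon^{3k+3}$, so (5) gives $\varepsilon^{4k+6}|a(y_1)|=O(|h(y_1)|)$. By Lemma 1(b) and (6),

$$|a(y_1)|=O(|e|+\varepsilon|a|).$$

There are $d$ guards, and their mutual distances do not depend on $\varepsilon$. Lagrange interpolation yields $|a|=O(|e|+\varepsilon|a|)$. Hence $|a|\le B_1|e|$, with a constant $B_1\ge B_0$ independent of $\varepsilon$.

If $e=0$, then $a=0$ and $q=0$, which is impossible. Dividing $p$ and $q$ by $e$, we conclude that $r=r_{\xi,a}$ with $|a|\le B_1$.

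*Step 5. Away from the points $z_j$.* Let $|a|\le B_1$ and $x=z_j+\varepsilon t\in[0,1]$, where $z_j$ is nearest to $x$. We have $\theta_j-Ds(x)=O(\varepsilon(1+|t|))$. Lemma 2(a) therefore gives

$$Dr_0(x)=Ds(x)\,(1+DG_j(t))+O(\varepsilon)\ge\frac{2^{-k-1}t^2}{100+t^2}-O(\varepsilon).$$

Put $\rho=\frac\varepsilon2\max(1,|t|)$. Every pole of $r_0$ has distance at least $2\rho$ from $x$. On the disc of radius $\rho$ about $x$, the distance to each pole is thus at least half its value at $x$. The nodes belonging to $z_j$ are at distance $O(\rho)$. Hence, on this disc, (6) holds and

$$h=O(\varepsilon^{10}\rho^{\nu_j-8})=O(\varepsilon\rho^k).$$

Cauchy's estimate gives

$$\|(r_{\xi,a}-r_0)^{(l)}\|=O(\varepsilon)\qquad(0\le l\le k). \tag{8}$$

So $Dr_{\xi,a}(x)>0$ whenever $|t|\ge t_0$, and

$$r_{\xi,a}\in V_n\iff\min_{-t_0\le t\le t_0}\Phi_j(t,a)\ge0\quad\text{for }j=1,\dots,N. \tag{9}$$

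*Step 6. The Riccati inequalities.* For $j\le J$ define

$$\tilde F_j(\xi,a)=\frac1{\varepsilon^2\Omega_j}\min_{-t_0\le t\le t_0}\Phi_j(t,a).$$

Then (iii) and (iv) follow from Step 4 and (9). It remains to prove (ii).

Let $u_0=(\tilde\omega_ja)(z_j)$ and $u_1=(\tilde\omega_ja)'(z_j)$, which are linear forms in $a$. We have $T_j=t^{k-1}+O(\varepsilon^8)$. For complex $|t|\le\frac12$ and complex $|a|\le2B_1$, formulas (3) and (5) give

$$\frac{h(z_j+\varepsilon t)}{S_j\varepsilon^k}=\varepsilon(u_0+\varepsilon u_1t)W(t)+O(\varepsilon^3),\qquad\Lambda h(z_j+\varepsilon t)=\varepsilon u_0L(t)+O(\varepsilon^2).$$

Here $L$, and $\kappa$ below, belong to $c=c_j$. In the second formula the four poles near $z_j$ give the main term, and the others contribute $O(\varepsilon^2)$. Expanding $h/(1-\Lambda h)$ and applying $D$, we obtain for $|t|\le\frac14$

$$\Phi_j(t,a)=\Phi_j^0(t)+\varepsilon u_0\,DW(t)+\varepsilon^2\big(u_1D(tW)+u_0^2D(WL)\big)(t)+O(\varepsilon^3).$$

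In particular, for real $a$ the function $\Phi_j(\cdot,a)$ is strictly convex on $[-t_0,t_0]$. By (2), $\tilde F_j(\xi,0)=\gamma_j$ exactly.

Substitute $t=\varepsilon(b_j+\tau)$, where $\tau$ ranges over a large fixed disc. By (2) and Lemma 2(b),

$$\varepsilon^{-2}\Phi_j=\Omega_j\gamma_j+\kappa\tau^2-\chi u_0(b_j+\tau)+u_1+L'(0)u_0^2+O(\varepsilon).$$

The remainder is analytic in $(\tau,a)$, so its first derivatives are also $O(\varepsilon)$. By convexity, the minimum is attained at $\tau=\chi u_0/(2\kappa)+O(\varepsilon)$. The gradient of the minimum with respect to $a$ is the partial gradient at this point. Thus, on $|a|\le B_1$, the function $\Omega_j\tilde F_j(\xi,\cdot)$ differs from

$$\Omega_j\gamma_j-\chi b_ju_0+u_1+\hat\alpha(c_j)u_0^2$$

by a function with gradient $O(\varepsilon)$. Finally, up to linear forms of norm $O(\varepsilon)$,

$$u_0=\sigma_j\Omega_j\,a(z_j),\qquad u_1=\sigma_j\Omega_j\Big(a'(z_j)+\frac{\omega_j'(z_j)}{\omega_j(z_j)}\,a(z_j)\Big).$$

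By (1), $\tilde F_j(\xi,\cdot)-F_j$ has gradient $O(\varepsilon)$. This proves (ii). ∎

## 4. SYSTEMS OF QUADRATIC INEQUALITIES

**DEFINITION.** An *elementary system* on $\mathbb R^m$ is a list of functions

$$g_i(v)=\gamma_i+\sum_{p=1}^m\beta_{ip}v_p+\alpha_iv_{p(i)}^2\qquad(1\le i\le\mu)$$

with rational coefficients, which includes $3-v_p$ for every $p$. It stands for the inequalities $g_i\ge0$.

Put $d=m(2\mu+1)$, and write points of $\mathbb R^d$ as $y=(v,w)$, where $w=(w_{pl})$, $1\le p\le m$, $1\le l\le2\mu$. The *extended system* $g_1,\dots,g_J$ consists of the $g_i$ and all functions $v_p\pm w_{pl}$. Let $Y=[-4,4]^d$.

**THEOREM 4.** *Let an elementary system and a rational $\delta\in(0,\frac18)$ be given. In polynomial time one can compute $n$, $r_0\in R_n$ and disjoint intervals $I_1,\dots,I_M$ for which the following holds. There are $r_{\xi,y}\in R_n$ and $\tilde g_j(\xi,y)\in\mathbb R$, continuous in $(\xi,y)\in X\times Y$, where $X=\prod_iI_i$, such that:*

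(a) *$\tilde g_j(\xi,\cdot)-g_j$ vanishes at $0$ and has Lipschitz constant at most $\delta$.*

(b) *$r_{\xi,0}=r_0$, and $y\mapsto r_{\xi,y}$ is a homeomorphism from*

$$S_\xi=\{y\in Y:\ \tilde g_j(\xi,y)\ge0\text{ for all }j\}$$

*onto $\{r\in V_n:\ r(\xi_i)=r_0(\xi_i)\text{ for all }i\}$.*

(c) *If all $v_p\ge\frac12$, then $(r_{\xi,y}-r_0)/\Delta_\xi$ is positive on every $I_i$.*

*The functions $r_{\xi,y}$ are those of Theorem 3 after a rational linear change of the parameter.*

*Proof.* Choose distinct points $x_1,\dots,x_m,t_1,\dots,t_\mu$ in $(0,1)$. By Hermite interpolation there are polynomials $A_p\in P_{d-1}$, divisible by $(x-x_{p'})^{2\mu+1}$ for all $p'\ne p$, with

$$A_p(x_p)=1,\qquad A_p'(t_i)=\beta_{ip},\qquad A_p(t_i)=\begin{cases}1,&p=p(i),\\0,&p\ne p(i).\end{cases}$$

For $a=\sum v_pA_p$ we then have $g_i(v)=\gamma_i+a'(t_i)+\alpha_ia(t_i)^2$. We shall use further Riccati inequalities to keep $a$ close to the span of the $A_p$.

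For small $\rho>0$ define linear forms on $P_{d-1}$ by

$$v_p=a(x_p),\qquad w_{pl}=\rho^{-2\mu-1}(a/A_p)'(x_p+l\rho).$$

Let $1\le l\le2\mu$. The divided difference of $(a/A_p)'$ on $x_p+\rho,\dots,x_p+l\rho$ is $O(\rho|w|)$. It differs from $(a/A_p)^{(l)}(x_p)/(l-1)!$ by $O(\rho|a|)$.

Put $\tilde a=a-\sum v_pA_p$. At $x_p$ the function $\tilde a/A_p$ vanishes, and it has the same derivatives of orders $1,\dots,2\mu$ as $a/A_p$. Hermite interpolation therefore gives $|\tilde a|=O(\rho|w|+\rho|a|)$. It follows that $y=(v,w)$ is a system of linear coordinates on $P_{d-1}$, and that the polynomial with coordinates $y$ is

$$a_y=\sum_pv_pA_p+O(\rho|y|). \tag{10}$$

Consider the following expressions of the type treated in Section 3:

$$\begin{aligned}&\gamma_i+a'(x)+\alpha_ia(x)^2&&\text{at }x=t_i,\\&a(x)-\rho^{-2\mu-1}(a/A_p)'(x)&&\text{at }x=x_p+l\rho,\\&a(x)+\rho^{-2\mu-1}(a/A_p)'(x)&&\text{at }x=x_p+l\rho+\rho^{2\mu+2}.\end{aligned}$$

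Their points are distinct, and the coefficient of $a'$ is nonzero in each. Call them $F_j$, matching them with $g_i$, $v_p-w_{pl}$ and $v_p+w_{pl}$, respectively.

By (10), $F_j(a_y)-g_j(y)$ vanishes at $0$ and has Lipschitz constant $O(\rho)$ on $Y$. If $g_j$ is affine, this bound holds on all of $\mathbb R^d$. At each of the points used, $a_y$ equals some $v_p$ up to $O(\rho|y|)$. Fix $\rho$ so that the Lipschitz constants are at most $\delta/2$ and this last error is at most $\frac14$ on $Y$.

Apply Theorem 3 with $B_0\ge\max_{y\in Y}|a_y|$ and a sufficiently small accuracy $\delta'$. Put $r_{\xi,y}=r_{\xi,a_y}$ and $\tilde g_j(\xi,y)=\tilde F_j(\xi,a_y)$. Then (a) holds. So does (c), because under its hypothesis $a_y>0$ within $\delta'$ of the points used.

For (b), it remains to show that $|a_y|\le B_1$ and $\tilde g_j(\xi,y)\ge0$ for all $j$ imply $y\in Y$. For such $y$, every affine $g_j$ satisfies $g_j(y)\ge-\delta|y|$. Hence

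$$-\delta|y|\le v_p\le3+\delta|y|,\qquad|w_{pl}|\le v_p+\delta|y|. \tag{11}$$

So $|y|\le3+2\delta|y|$, and $|y|\le4$. The map in (b) is thus a continuous bijection defined on a compact set. ∎

We now pass from interpolation to Chebyshev approximation. A related use of opposite extremal points placed close together occurs in [5].

**COROLLARY 5.** *In the situation of Theorem 4, one can compute in polynomial time a rational $E>0$ and a continuous piecewise linear $f$ with rational vertices such that $\|f-r_0\|=E$ and:*

(a) *Every $r\in V_n$ with $\|f-r\|\le E$ equals $r_{\xi,y}$ for some $\xi\in X$ and $y\in S_\xi$.*

(b) *Suppose that every nonzero point of every $S_\xi$ has all $v_p\ge\frac12$. Then $(\xi,y)\mapsto r_{\xi,y}$ is a homeomorphism from $\{(\xi,y):\xi\in\operatorname{int}X,\ 0\ne y\in S_\xi\}$ onto $\{r\in V_n:\|f-r\|<E\}$.*

*Proof.* Let $C$ bound all $\|r_{\xi,y}\|$ and $\|r'_{\xi,y}\|$, and put $E=3C$. Let $Z$ be the set of endpoints of the $I_i$. For $x\in Z$, the sign $\sigma(x)$ of $\Delta_\xi(x)$ is the same for all $\xi\in\operatorname{int}X$. The two endpoints of each interval have opposite signs.

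Choose disjoint small intervals centered at the points of $Z$. Let $f$ vanish outside them, equal $r_0(x)+E\sigma(x)$ at each center $x$, and be linear on each half. On each half the slope of $f$ exceeds $C$ in modulus, so $f-r_{\xi,y}$ is monotone there. Consequently

$$\|f-r_{\xi,y}\|=E-\min_{x\in Z}\sigma(x)(r_{\xi,y}-r_0)(x). \tag{12}$$

For any $r\in V_n$, the inequality $\|f-r\|\le E$ implies $\sigma\cdot(r-r_0)\ge0$ on $Z$. Thus $r-r_0$ has a zero $\xi_i$ in each $I_i$, and (a) follows from Theorem 4(b).

If $\|f-r\|<E$, then these zeros are interior and $y\ne0$. Under the hypothesis of (b), the converse follows from Theorem 4(c) and (12). Moreover, the set of pairs with $\xi\in X$ and $0\ne y\in S_\xi$ is then compact. On it the map is injective, because $\xi_i$ is the only zero of $r_{\xi,y}-r_0$ in $I_i$. Hence the map is an embedding, and so is its restriction to $\xi\in\operatorname{int}X$. ∎

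## 5. REGULARITY AND UNIVERSALITY

As in [1], a finite system $g_j\ge0$ is called *regular* if at each solution there is a direction in which all active $g_j$ have positive derivative. We use two published facts.

**(A)** If a finite system of polynomial inequalities $g_j\ge0$ has a solution, then the system $g_j+\eta\ge0$ is regular for all sufficiently small $\eta>0$ [8, Theorem 3.1].

**(B)** A continuous semialgebraic function on a compact semialgebraic set is affine on each simplex of a suitable triangulation of that set [9, Chapter 4]. In particular, if such a function $\varphi$ is nonnegative, then $\{\varphi\le\eta\}$ deformation retracts onto $\{\varphi=0\}$ for small $\eta>0$.

The stability of regular systems under perturbation is also known [10]. We include the short argument in the form that we need.

**THEOREM 6.** *Let $k\ge1$, and let $K$ be a nonempty finite simplicial complex. There are an integer $n$, finitely many rational data $(\xi_i,f_i)$, and a continuous piecewise linear function $f$ such that both*

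$$\{r\in V_n:\ r(\xi_i)=f_i\text{ for all }i\}\qquad\text{and}\qquad\{r\in V_n:\ \|f-r\|<1\}$$

*are homotopy equivalent to $K$.*

*Proof.* After barycentric subdivision, a set of vertices spans a simplex whenever each pair of them spans an edge. So $K$ is homeomorphic to

$$\Big\{u:\ u_i\ge0,\ \ \sum u_i=1,\ \ u_iu_j=0\text{ for all nonedges }ij\Big\}.$$

Introduce new variables for each $u_i^2$, and for $u_i+u_j$ at each nonedge. The equation $u_iu_j=0$ becomes $(u_i+u_j)^2=u_i^2+u_j^2$. Every equation now contains at most one square of a variable, and we write it as two inequalities. All variables lie in $[0,1]$. Include these bounds, and then shift every variable by $1$.

We obtain a system $g_i\ge0$ whose solution set lies in $[1,2]^m$ and is homeomorphic to $K$. Replace each $g_i$ by $g_i+\eta$, where $\eta<\frac14$ is a small positive rational. By (A), and by (B) applied to $\max(0,\max_i(-g_i))$, the new system is regular and its solution set is homotopy equivalent to $K$.

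Append the inactive functions $3-v_p$ and pass to the extended system. Its solution set $S$ lies in the interior of $Y$ and deformation retracts onto its part with $w=0$. Thus $S\simeq K$. The extended system is regular: combine a suitable direction for $v$ with a large multiple of the direction $-w$.

Let $g=\min_jg_j$. By regularity, a partition of unity and compactness, there are a number $\theta>0$ and a smooth vector field $U$, compactly supported in the interior of $Y$, such that on $Y$

$$\nabla g_j\cdot U\ge1\quad\text{wherever }g\ge-2\theta\text{ and }g_j\le2\theta .$$

We may also assume that all $v_p\ge\frac12$ where $g\ge-2\theta$.

Apply Theorem 4 with $4\delta\le\theta$ and $\delta\max|U|\le\frac12$. Put $S^\pm=\{y\in Y:g(y)\ge\pm\theta\}$. Then $S^+\subset S_\xi\subset S^-$ for every $\xi$.

The forward flow of $U$ preserves $S^+$, $S$ and $S^-$, and at time $2\theta$ it maps $S^-$ into $S^+$. It also preserves $S_\xi$, because along a trajectory in $S^-$ the function $\tilde g_j(\xi,\cdot)$ increases at rate at least $\frac12$ whenever it is less than $\theta$. Therefore the inclusions

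$$S^+\subset S,\qquad S^+\subset S_\xi,\qquad(\operatorname{int}X)\times S^+\subset\{(\xi,y):\xi\in\operatorname{int}X,\ y\in S_\xi\}$$

are homotopy equivalences. In each case the flow at time $2\theta$ is a homotopy inverse.

The first assertion now follows from Theorem 4(b), with any rational $\xi\in X$ and $f_i=r_0(\xi_i)$. The second follows from Corollary 5(b) after dividing by $E$, since $\operatorname{int}X$ is contractible and $V_n$ is a cone. ∎

## 6. THE COMPLEXITY OF CHARACTERIZING SOLUTIONS

For $r_0=p_0/q_0\in V_n$, let $T=\{(pq_0-p_0q)/q_0^2:\ p,q\in P_n\}$, and let $N_0$ be the set of zeros of $r_0^{(k)}$ in $[0,1]$. The notions of [1] take the following form.

* The point $r_0$ is *regular* if some $h\in T$ has $h^{(k)}>0$ on $N_0$.
* It satisfies the *local Kolmogoroff condition* for $f$ if every $h\in T$ with $h^{(k)}\ge0$ on $N_0$ has $(f-r_0)h\le0$ at some maximum point of $|f-r_0|$.

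In the next theorem $n$ is part of the input and may be written in unary. Rational numbers are written in binary, and a continuous piecewise linear function is given by its rational vertices.

**THEOREM 7.** *Let $k\ge1$ be fixed.*

(a) *It is NP-hard to decide whether given rational data can be interpolated by an element of $V_n$.*

(b) *Given a piecewise linear $f$ and an $r_0\in V_n$ with rational coefficients, it is coNP-hard to decide whether $r_0$ is a best approximation to $f$ from $V_n$. This remains true for instances in which $r_0$ is regular, satisfies the local Kolmogoroff condition, and is a strict local best approximation.*

(c) *Unless P = NP, the distance from a piecewise linear $f$ to $V_n$ cannot be computed to within $2^{-b}$ in time polynomial in $b$ and the input length.*

*Proof.* We reduce from 3-SAT. Let the formula have variables indexed by $1,\dots,m$, and use real variables $v_0,\dots,v_m$. Represent the $p$th variable by the linear form $v_p-v_0$, and its negation by $2v_0-v_p$. Take the elementary system consisting of

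$$v_p-v_0,\qquad2v_0-v_p,\qquad(v_p-1)(v_p-2)+0.01\qquad(1\le p\le m),$$

$$v_0^2-v_0,\qquad1.01-v_0,\qquad3-v_p\qquad(0\le p\le m),$$

and, for each clause, the sum of the forms of its three literals minus $v_0/2$. Apply Theorem 4 with $\delta=10^{-4}$. All constant terms are nonnegative, so $0\in S_\xi$ and $r_0\in V_n$.

Suppose the formula is satisfiable. Put $w=0$ and $v_0=1.005$. Put $v_p=2$ for the true variables and $v_p=1.0075$ for the false ones. All functions of the extended system are then at least $0.0025>4\delta$. So this nonzero point belongs to every $S_\xi$.

Conversely, let $0\ne y\in S_\xi$. Then $g_j(y)\ge-\delta|y|$ for all $j$. In particular (11) holds, and $v_p\le2v_0+\delta|y|$ for $0\le p\le m$. Hence $|y|\le2v_0+2\delta|y|$, and so $0<|y|\le3v_0$. From $v_0^2-v_0\ge-3\delta v_0$ we get $v_0\ge1-3\delta$. Using $|y|\le4$, we now have

$$0.9997\le v_0\le1.0104,\qquad v_p\ge0.999,\qquad(v_p-1)(2-v_p)\le0.0104\qquad(1\le p\le m).$$

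Thus $v_p\le1.02$ or $v_p\ge1.98$. Declare the $p$th variable true in the second case. The form of a false literal is then less than $0.05$. A clause with three false literals would give a value $g_j(y)<0.15-0.49<-4\delta$, which is impossible.

So $S_\xi$ contains a nonzero point if and only if the formula is satisfiable. We have also verified the hypothesis of Corollary 5(b).

(a) Append $v_0-\frac12$ to the system before applying Theorem 4. This removes the point $0$ and affects neither argument above. Let $\xi$ consist of the midpoints of the $I_i$. The data $(\xi_i,r_0(\xi_i))$ have an interpolant in $V_n$ exactly when the formula is satisfiable.

(b) Use the original system, and take $f$ from Corollary 5. Then $r_0$ is a best approximation exactly when the formula is unsatisfiable.

In either case, every $r\ne r_0$ in $V_n$ with $\|f-r\|\le E$ lies in the compact set of functions $r_{\xi,y}$ with all $v_p\ge\frac12$. By Theorem 4(c) this set does not contain $r_0$. Hence $r_0$ is a strict local best approximation.

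Since $q_0(2)=0$, the function $1/(2-x)$ belongs to $T$, and so $r_0$ is regular.

Suppose some $h$ violated the local Kolmogoroff condition. Adding a small positive multiple of $1/(2-x)$, we could assume that $h^{(k)}>0$ on $N_0$. A short step from $(p_0,q_0)$ in the corresponding direction would stay in $V_n$ and decrease the error. This contradicts local optimality.

(c) If the formula is unsatisfiable, the distance is $E$. Otherwise, take the midpoints $\xi$ and the rational point $y$ exhibited above. By (12), $E-\|f-r_{\xi,y}\|$ is a positive rational number of polynomial length. So polynomially many digits of the distance distinguish the two cases. ∎

An alternant certifies an unconstrained best approximation, and it can be checked by evaluating the error. The analogous certificates cannot be expected for $V_n$.

**COROLLARY 8.** *Suppose that, for some $k\ge1$, the instances $(n,f,r_0)$ of Theorem 7(b) in which $r_0$ is a best approximation are exactly those having a certificate of polynomial length that can be checked in polynomial time. Then NP = coNP.*

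*Proof.* By the reduction above, the unsatisfiable formulas would have such certificates. ∎

## 7. SEVERAL CONSTRAINTS

In monotone polynomial approximation one often prescribes the signs of several derivatives at once; see [2] and [1, Example 2].

**THEOREM 9.** *Fix integers $0\le k_1<\dots<k_m=k$ with $k\ge1$, and signs $e_1,\dots,e_m\in\{-1,1\}$. Theorems 6 and 7 and Corollary 8 remain true with $V_n$ replaced by*

$$\{r\in R_n:\ e_i\,r^{(k_i)}\ge0\text{ on }[0,1]\text{ for }i=1,\dots,m\}.$$

*Here regularity and the local Kolmogoroff condition refer to all these constraints.*

*Proof.* Replacing $r$ by $-r$, we may assume $e_m=1$. Successive integration with suitable constants gives a polynomial that satisfies all the inequalities strictly.

The functions $1/(l-x)$, $l=2,3,\dots$, span a dense subspace of $C^k[0,1]$. Indeed, the Cauchy transform of an annihilating functional is analytic at infinity and vanishes at all these integers, so all moments of the functional vanish.

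Hence some fixed sum $s_0=\sum_{l=2}^{l_0}a_l/(l-x)$, with nonzero rational $a_l$, satisfies the inequalities strictly. For a fixed small rational $c_0>0$, so does

$$s(x)=s_0(x)+\frac{c_0}N\sum_{l=l_0+1}^{l_0+kN}\frac1{l-x},$$

with a margin independent of $N$.

Use this $s$ in the proof of Theorem 3. Let $q_*$ be its denominator, increase $n$ by $l_0-1$, and keep $M=2n+1-d$. The only other change is that the lower bound $2^{-k-1}$ for $Ds$ becomes another positive constant.

By (8) and the definition of $r_0$, all derivatives of $r_{\xi,a}-s$ of order less than $k$ are $O(\varepsilon)$. The constraints of lower order therefore hold strictly throughout the family. They change none of the sets considered in Sections 4–6. ∎

Our reductions use numbers with polynomially many digits, so they do not establish strong NP-hardness. They also leave open whether the uniform distance to $V_n$ can be computed efficiently up to a constant factor, and whether the interpolation problem belongs to NP.
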